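# FEATURE SAMPLING AND THE COMPLEXITY OF APPROXIMATE SENSITIVITY VERIFICATION FOR LARGE RANDOM FORESTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deciding whether a tree ensemble is sensitive to a set of features is NP-hard. The instances behind this result are built by hand, whereas a random forest is grown by a procedure that chooses each split among $k$ freshly sampled features out of $n$.

In this paper, we show that for bounded-depth forests with many trees, $k$ governs the cost of approximate verification. For trees of depth $d$ with fewer than $q$ thresholds per feature, trained on any dataset, we verify sensitivity up to an additive tolerance $\varepsilon$ in time $2^{k\cdot\mathrm{poly}(d/\varepsilon)}(nq)^{O(d^2)}$, up to polynomial factors. The verifier needs $\Omega(n\log q/\varepsilon^2)$ trees and the ability to rerun training, and it errs with probability at most $2^{-n}$. With $(nq)^{O(d)}/\varepsilon^2$ trees, a deterministic verifier reads only the model, never errs, and rarely abstains. Under the randomized Gap Exponential Time Hypothesis, the linear dependence of the exponent on $k$ is optimal, already for depth-4 forests trained with the bootstrap and Gini splits. Thus, for large forests of fixed depth and a small fixed tolerance, Breiman's choice $k\approx\log_2 n$ allows polynomial-time verification, while under this hypothesis the common default $k=\sqrt n$ costs $2^{\Theta(\sqrt n)}$.

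## 1 INTRODUCTION

Random forests (Breiman, 2001) and boosted trees (Chen & Guestrin, 2016) make consequential decisions from tabular data, and there has been a sustained effort to verify them. Much of it concerns robustness, which is NP-hard to check (Kantchelian et al., 2016) and has been approached through clique search (Chen et al., 2019) and anytime search (Devos et al., 2021).

A second property is sensitivity: can a confident prediction be reversed by changing only a given set of features? Ahmad et al. (2025) proved this NP-hard for a single feature. They also gave a pseudo-Boolean procedure that misses no counterexample and returns counterexamples valid up to a tunable precision. Varshney et al. (2026) extended the hardness to stumps and built a faster solver, and Naik et al. (2026) studied a counting version. The general worst-case bounds known to us are exponential in the number of features or in the number of trees.

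Ahmad et al. point out that their results do not depend on how the ensemble was trained. We ask what changes when training is taken into account. In a random forest, each node sees only $k$ random features out of $n$. This parameter is usually called *mtry*. Breiman used $k=1$ and $k\approx\log_2 n$, and $k=\sqrt n$ is a common default (Liaw & Wiener, 2002). Does this sampling, which was introduced for statistical reasons, make verification easier on *every* dataset? If so, by exactly how much?

We answer both questions for large forests of bounded depth, with an additive tolerance $\varepsilon$ on the predicted probability. Our contributions are as follows.

1. We give a verifier whose exponent is $k\cdot\mathrm{poly}(d/\varepsilon)+O(d^2\log nq)$, for any dataset and any splitting criterion. It applies to ensembles of $\Omega(n\log q/\varepsilon^2)$ trees, reruns training, and errs with probability at most $2^{-n}$. With more trees, it also measures the effect of a single feature to within $\varepsilon k/n$ (Theorem 3).
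2. For ensembles of at least $(nq)^{O(d)}/\varepsilon^2$ trees, we obtain the same running time deterministically and from the model alone. This verifier never errs and rarely abstains (Theorem 3).
3. Under randomized Gap-ETH, we rule out time $2^{o(k)}$ times a polynomial for every regularly growing $k=\omega(\log n)$. This holds for single-feature queries, a small constant tolerance, and depth-4 forests produced by ordinary CART training (Theorem 1 and Corollary 1).

These are asymptotic results, and we make no claim about practical running times. They leave open a range of ensemble sizes, described in Section 6.

**Other related work** Calzavara et al. (2023; 2025; 2026) make local robustness tractable by restricting training. We keep training unchanged and treat a global property, at the price of a tolerance.

Our algorithm follows the scheme of Arora et al. (1999) for dense constraint satisfaction: guess a sample, relax, and round. Viewed as a constraint system, however, a forest can have density as low as $k^{-d}$. The density-based bound of Fotakis et al. (2016) then gives an exponent of order $k^d\log n$, which is useless at $k=\sqrt n$. The density condition of Barak et al. (2011) concerns every position of a constraint. A forest is spread out in one direction only, since a child's feature may determine its parent's.

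Closest to our algorithm is that of Alev et al. (2019), which can be combined with the solver of Guruswami & Sinop (2012). It optimizes one objective under a spectral hypothesis, with an exponent linear in a threshold rank but exponential in the arity. Our exponent is polynomial in the depth, and we handle real-valued features and several outputs at once. For this we use the simulation lemma (Kearns & Singh, 2002) with an $L^t$ change of measure, as in approximate dynamic programming (Munos, 2007).

## 2 PRELIMINARIES

**Decision Tree Ensembles** Inputs have $n\ge2$ real features. A tree has guards $x_j<\theta$, depth at most $d\ge1$, and leaf values in $[0,1]$. An ensemble of $m$ trees computes $c(x)=\frac1m\sum_i T_i(x)$ and has decision boundary $1/2$. A boosted model with leaves in $[-B,B]$ takes this form after an affine change, and a tolerance $\varepsilon$ then means $2mB\varepsilon$ in its raw score.

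The thresholds of each feature come from a known set of fewer than $q$ values fixed by the data, where $q\ge2$. For midpoint splits on $N$ rows, $q\le N^2$. There are thus at most $q^n$ distinguishable inputs.

**Paths** A path $\pi$ is a sequence of guards with their outcomes. We write $\pi\in T$ if $T$ contains $\pi$ starting at its root. We write $(\pi,j)\in T$ if, in addition, the node at the end of $\pi$ splits on feature $j$.

**Training** A training procedure draws $T_i$ from a law determined by the data and $T_{<i}=(T_1,\dots,T_{i-1})$. For $1\le k\le n$, we call it *$k$-sampled* if for all $i,\pi,j$,
$$\Pr[(\pi,j)\in T_i\mid T_{<i}]\le \frac kn\Pr[\pi\in T_i\mid T_{<i}].\tag{1}$$
This holds whenever each node, once created, draws $k$ uniformly random candidate features and either splits on one of them or becomes a leaf. The splitting rule is arbitrary, and boosting is allowed. It can fail if features are sampled only once per tree, if trees are pruned afterwards, or if candidates are redrawn until a valid split appears.

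**CART Forests** Our lower bound uses the following $k$-sampled procedure. Each tree is grown independently on a bootstrap sample. A node of depth less than $d$ draws $k$ candidates without replacement. It takes the split with the largest decrease in Gini impurity, breaking ties uniformly at random, and becomes a leaf if no split gives a strict decrease. A leaf outputs the fraction of its rows that are positive.

## 3 SENSITIVITY OF TRAINED FORESTS: MODELING AND HARDNESS

An *$F$-pair* is a pair of inputs that agree outside the feature set $F$. We write $\Delta_c(x,x')=c(x)-c(x')$.

**Definition 3.1** (after Ahmad et al., 2025). The ensemble $c$ is *$(p,F)$-sensitive* if some $F$-pair has $c(x)\ge\frac12+p$ and $c(x')\le\frac12-p$.

Like their procedure, our verifiers must not miss a counterexample, but may return one that is slightly too weak.

**Definition 3.2.** Let $0<\varepsilon\le\frac12$ and $k/n\le\rho\le1$. A correct *$(\varepsilon,\rho)$-answer* to the query $(p,F)$ is either "pass", provided $c$ is not $(p,F)$-sensitive, or an $F$-pair with
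$$c(x)\ge\tfrac12+p-\varepsilon,\qquad c(x')\le\tfrac12-p+\varepsilon,\qquad \Delta_c(x,x')\ge2p-\varepsilon\rho.\tag{2}$$
The set $F$ is *admissible* if $\rho=1$ or $|F|\le\rho n/k$.

The basic case is $\rho=1$. Smaller values matter for small sets $F$: by (1), an input meets a given feature in at most a $dk/n$ fraction of the trees, in expectation. Taking $\rho=k/n$ measures the effect of one feature on this scale, although the decision boundary is still located only to within $\varepsilon$.

We begin with hardness. The difficulty is that we may choose only the data, and greedy training must build the hard instance for us.

**Theorem 1.** For every rational $\gamma\in(0,1)$ there are constants $\varepsilon_0,C>0$ with the following property. Let $\varphi$ be a 3CNF formula with $v$ variables and $R\ge C$ clauses, each on three distinct variables, and let $n\ge k\ge C(v+R)$. In time $\mathrm{poly}(n)$ one can build a Boolean dataset with $n$ features whose depth-4 CART forest $c$ with $m\ge Cn$ trees satisfies the following with probability at least $0.99$.

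1. If $\varphi$ is satisfiable, then $c$ is $(0,\{j\})$-sensitive for some feature $j$.
2. If every assignment violates at least $\gamma R$ clauses, then $c\le\frac12-\varepsilon_0$ everywhere.

*Proof.* Put $\gamma_0=(\gamma/4)^4$, $a=\frac12+\gamma_0/4$ and $\zeta=\gamma_0/100$, and take $C$ large.

We create one *group* of features for each variable, and one group, called a *selector*, for each clause. Each group consists of $\ell=\lfloor n/(v+R)\rfloor$ identical columns. Any remaining columns are zero. A set of candidates misses a given group with probability at most $e^{-k\ell/n}\le e^{-C/2}\le\zeta/7$.

Let $A=\Theta(\log R)$ be a sufficiently large integer with $aA$ integral. The rows are as follows.

- Each clause has a *block*, with $A$ rows for each of the eight assignments to its variables. In these rows the clause's selector is 1, its three variables follow the assignment, and all other groups are 0. If the assignment satisfies the clause, $aA$ of the rows are positive. Otherwise none is.
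- The *background* consists of $200R^2A$ negative rows with all selectors 0. Half of them have every variable 0, and half have every variable 1.

Call a bootstrap sample *typical* if each distinct labeled row occurs within a factor $1\pm\zeta$ of its multiplicity in the data. There are $O(R)$ such rows, each of multiplicity at least $A/4$. By the Chernoff bound, the sample is typical with probability at least $1-\zeta$. In a typical sample, each satisfying assignment in each block has positive fraction within $2\zeta$ of $a$. Hence every leaf has value at most $a+2\zeta$.

Call an input *consistent* if it is Boolean and constant on each group.

**Claim 1.** There is an event $G$ of probability at least $1-2\zeta$ on which the sample is typical and the following hold. The path with all outcomes 0, which we call the *spine*, tests the selectors of four distinct clauses $r_1,\dots,r_4$ and ends in a leaf of value at most $\zeta$. On a consistent input whose selector $r_1$ is 1, the tree outputs at least $a-2\zeta$ if clause $r_1$ is satisfied, and 0 otherwise.

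*Proof (of claim).* Consider a split into parts of sizes $N_0,N_1$ containing $s_0,s_1$ positive rows. The Gini rule maximizes $\Psi=s_0^2/N_0+s_1^2/N_1$. The decrease is strict exactly when the two parts have different positive fractions.

A typical sample has at most $6RA$ positive rows. At a spine node, splitting on a variable leaves at least $50R^2A$ background rows on each side, so $\Psi\le0.72A$. Splitting on an unused selector gives $s_1\ge3A$ and $N_1\le9A$, so $\Psi\ge A$, and the decrease is strict. Thus an unused selector wins whenever one is a candidate. The last spine node contains the whole background, so its value is at most $6RA/(100R^2A)\le\zeta$.

Inside block $r_1$, only the untested variables of that clause are nonconstant. Suppose all literals tested so far are false. Splitting on another literal gives positive fraction at least $a-2\zeta$ on its true side and at most $\frac34(a+2\zeta)<a-2\zeta$ on its false side. So the tree tests another literal whenever one is a candidate. All leaves below a true literal have value at least $a-2\zeta$, and three false literals lead to the value 0.

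We have needed a suitable candidate at seven nodes, and each fails to have one with conditional probability at most $\zeta/7$. ∎

**Claim 2.** On $G$, the sequence $(r_1,\dots,r_4)$ equals a random sequence whose unconditional law is uniform over sequences of four distinct clauses.

*Proof (of claim).* Using the same random choices, grow an auxiliary spine that maximizes $\Psi$ over unused selector candidates only, with $0/0=0$. If there is no such candidate, it takes a uniformly random unused clause. Its scores depend only on the numbers of positive and negative rows sampled from each block and from the background. Every block has $7aA$ positive rows out of $8A$, so the law of the auxiliary spine is invariant under permutations of the clauses. On $G$, the two spines agree. ∎

Let $\bar c(x)=\mathbb E\,T(x)$. We first check that $\bar c$ is maximized at a consistent input. Condition on the sample and on the group tested at every node. The columns tested are then independent and uniform within their groups, and no path tests a group twice. Hence $\bar c(x)=\mathbb E_y\,\bar c(y)$, where the consistent input $y$ copies one independently chosen random column of $x$ in each group.

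Suppose $\varphi$ is satisfiable. A satisfying assignment with all selectors 1 has
$$\bar c\ge(1-2\zeta)(a-2\zeta)\ge\tfrac12+\gamma_0/5.$$
With all selectors 0, it has $\bar c\le3\zeta$.

Suppose instead that every assignment violates at least $\gamma R$ clauses, and fix a consistent $y$. Consider the uniform sequence of Claim 2. If at most $\gamma R/2$ selectors of $y$ are 0, then its first clause is violated and has selector 1 with probability at least $\gamma/2$. Otherwise, all four of its selectors are 0 with probability at least $(\gamma/2-3/R)^4\ge\gamma_0$. In either case we have an event of probability at least $\gamma_0$ which, together with $G$, forces $T(y)\le\zeta$. Therefore
$$\bar c(y)\le(1-\gamma_0)(a+2\zeta)+3\zeta\le\tfrac12-\gamma_0/5.$$

Set $\varepsilon_0=\gamma_0/10$. Hoeffding's inequality and a union bound over $2^n$ inputs give $|c-\bar c|\le\varepsilon_0$ everywhere with probability at least $0.99$. This proves part 2. In the satisfiable case, $c$ takes values on both sides of $\frac12$. Moving between two such inputs one feature at a time proves part 1. □

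*Randomized Gap-ETH* (Dinur, 2016; Manurangsi & Raghavendra, 2017) asserts the following for some constants $\gamma,D>0$. Among 3CNF formulas with $v$ variables and at most $Dv$ clauses, no randomized $2^{o(v)}$-time algorithm distinguishes the satisfiable ones from those in which every assignment violates a $\gamma$ fraction of the clauses. By padding and repeating clauses, we may assume the form required in Theorem 1.

**Corollary 1.** Assume randomized Gap-ETH. There are constants $\varepsilon,C>0$ such that the following holds. Let $k(n)\le n$ be nondecreasing, with $k(n+1)\le2k(n)$ and $k(n)/\log n\to\infty$. Let $Cn\le m(n)\le n^{O(1)}$, with both functions computable in time $\mathrm{poly}(n)$. Then no verifier running in time $2^{o(k)}\mathrm{poly}(n,N)$ can, for every Boolean dataset with $N$ rows, give correct $(\varepsilon,1)$-answers to all single-feature queries on its depth-4 CART forest with probability at least $2/3$. This holds even if the verifier is given the data.

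*Proof.* Take $\varepsilon<\varepsilon_0$. Given $\varphi$, choose the least $n$ with $k(n)\ge C(v+R)$. Then $k=O(v)$ and $n=2^{o(v)}$. Train the forest of Theorem 1 and ask all $n$ queries $(0,\{j\})$. In case 1, "pass" is incorrect for some query. In case 2, it is the only correct answer to every query. This decides the gap problem with bounded error in time $2^{o(v)}$. □

## 4 ENCODING SENSITIVITY WITH AVERAGING TREES

We now turn to the matching upper bound. We will merge the trees of an ensemble along their common paths, which gives an object of the following kind. Let $\mathcal Z_1,\dots,\mathcal Z_n\subset\mathbb R^2$ be finite nonempty sets. An *assignment* $z\in\prod_j\mathcal Z_j$ describes two inputs through $z_j=(x_j,x'_j)$.

**Definition 4.1.** In an *averaging tree*, each node $u$ has an offset $b_u$ and a possibly empty set of *tests*. A test $e$ has a weight $P_e\ge0$, a guard on some $x_j$ or $x'_j$, and two children of its own. We require $|b_u|+\sum_eP_e\le1$. Writing $e(z)$ for the child selected by $z$, the value of $u$ is
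$$V_z(u)=b_u+\sum_{e\text{ at }u}P_eV_z(e(z))\in[-1,1].$$
The tree is *$w$-spread* if, at every node, the tests on feature $j$ have total weight at most $w_j$.

Fix three $w$-spread averaging trees of depth at most $d$, and put $K=\sum_jw_j$. Our goal is to approximate every attainable triple of root values.

The *mass* $\nu(u)$ of a node is the product of the weights on its path from the root. A test $e$ at $u$ has mass $\nu(u)P_e$. The nodes of depth $s$ have total mass at most $3\cdot2^s$. So $Z=3\cdot2^{d+1}$ bounds the total mass of the nodes, and also that of the tests. Let $t=O(d)$ be the least even integer with $2^t\ge6Z$, and set
$$\eta=\frac{\varepsilon}{14(d+1)},\qquad\lambda=\frac t{\eta^2},\qquad\|f\|=\Big(\sum_u\nu(u)f(u)^t\Big)^{1/t}.$$

We will use a standard moment bound twice.

**Lemma 1.** Let $Y_j$ be $t$-wise independent, with $|Y_j|\le1/\lambda$ and $\sum_j\mathbb E|Y_j|\le1$. Then $W=\sum_j(Y_j-\mathbb EY_j)$ satisfies $\mathbb EW^t\le2\eta^t$.

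*Proof.* The moment is unchanged if the variables are made fully independent. Put $\tau=\sqrt{t\lambda}\le\lambda$. We have $e^y\le1+y+y^2$ for $|y|\le1$, and $\sum_j\mathbb EY_j^2\le1/\lambda$. Hence $\mathbb Ee^{\pm\tau W}\le e^{\tau^2/\lambda}=e^t$. Now use $W^t\le(t/(e\tau))^t(e^{\tau W}+e^{-\tau W})$ and $t/\tau=\eta$. □

**Encoding inputs** We first reduce the number of values per feature. Let $Q=\lceil4Z/\varepsilon\rceil$. For each of the $2n$ coordinates, scan its thresholds in order. Place a cut whenever the test mass accumulated since the last cut exceeds a $1/Q$ fraction of that coordinate's total. The cuts define at most $Q$ intervals, closed on the left and open on the right. The thresholds interior to any one interval carry at most a $1/Q$ fraction of the coordinate's mass.

If two assignments lie in the same intervals, the tests on which they disagree therefore have total mass at most $Z/Q$. By unrolling the definition of $V$, their root values differ by at most $2Z/Q\le\varepsilon/2$. We keep one element of $\mathcal Z_j$ from each product of intervals that it meets. From now on $|\mathcal Z_j|\le Q^2$.

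**Encoding trees** A *labeling* $h$ gives every node a number in $[-1,1]$, which we regard as a guess of its value. Define
$$\phi_{u,j}(z_j)=\sum_{e\text{ at }u\text{ on feature }j}P_e\,h(e(z)),\qquad r_{h,z}(u)=b_u+\sum_j\phi_{u,j}(z_j)-h(u).$$
Note that $|\phi_{u,j}|\le w_j$ and $|b_u|+\sum_j\max|\phi_{u,j}|\le1$. For fixed $h$, the *residual* $r_{h,z}(u)$ is a sum of functions of single features.

Small residuals force the root values to be close to their labels. Indeed,
$$V_z(u)-h(u)=r_{h,z}(u)+\sum_eP_e\big(V_z(e(z))-h(e(z))\big).$$
For a root $o$, it follows that $V_z(o)-h(o)$ is the sum of $\nu(u)r_{h,z}(u)$ over the nodes that $z$ can reach from $o$. These nodes have total mass at most 1 at each depth. Hölder's inequality gives
$$|V_z(o)-h(o)|\le(d+1)\|r_{h,z}\|.\tag{3}$$

**Guessing labels** Let $\sigma_j$ be the least number of the form $2^{-i}$ that is at least $\min\{1,\lambda w_j+1/n\}$. Then $\sum_j\sigma_j\le2(\lambda K+1)$. Call $j$ *heavy* if $\sigma_j=1$, and *light* otherwise. Light features have $w_j\le\sigma_j/\lambda$.

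Evaluating polynomials of degree less than $t$ over the field of size $2^{\lceil\log_2n\rceil}$ gives a family $\mathcal S$ of at most $(2n)^t$ feature sets, counted with multiplicity. For uniform $S\in\mathcal S$, the events $j\in S$ are $t$-wise independent and have probabilities $\sigma_j$.

A *guess* consists of sets $S_0,\dots,S_{d-1}\in\mathcal S$, each of size at most $6(\lambda K+1)$, and a value $\hat z_j\in\mathcal Z_j$ for each $j$ in their union. It defines a labeling from the bottom up. At depth $d$ we set $h(u)=b_u$. At depth $s<d$ we set
$$h(u)=\mathrm{clip}_{[-1,1]}\Big(b_u+\sum_{j\in S_s}\phi_{u,j}(\hat z_j)/\sigma_j\Big).\tag{4}$$

**Relaxing and rounding** For each guess, consider the product distributions $\mu$ on assignments that fix $z_j=\hat z_j$ for every heavy $j$. The vector $r_{h,\mu}=\mathbb E_{z\sim\mu}r_{h,z}$ is affine in the marginals of $\mu$. Minimizing $\|r_{h,\mu}\|$ is therefore a convex problem over a product of simplices. We solve it to additive accuracy $\eta$ in polynomial time by the ellipsoid method.

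Apply Lemma 1 at each node, with $Y_j=\phi_{u,j}(z_j)$ for light $j$. This gives
$$\mathbb E_{z\sim\mu}\|r_{h,z}-r_{h,\mu}\|^t\le2Z\eta^t\le(2\eta)^t.$$
Moments of sums of independent variables can be computed in polynomial time by the binomial formula. So the method of conditional expectations finds an assignment $z$ with
$$\|r_{h,z}-r_{h,\mu}\|\le2\eta.\tag{5}$$
Let $\mathcal L$ be the list of these assignments, one for each guess.

**Theorem 2** (Covering all outputs). For every assignment $z^*$ over the original sets $\mathcal Z_j$, some $z\in\mathcal L$ satisfies $|V_z(o)-V_{z^*}(o)|\le\varepsilon$ at all three roots. The list is computed deterministically in time
$$2^{O\left((K+1)\,d^4\varepsilon^{-2}(d+\log(1/\varepsilon))\right)}\,n^{O(d^2)}$$
times a polynomial in the input size.

*Proof.* There are at most $(2n)^{td}Q^{12d(\lambda K+1)}$ guesses, which gives the running time. At a cost of $\varepsilon/2$, we may assume that $z^*$ takes its values in the reduced sets.

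**Claim.** Some guess with $\hat z_j=z^*_j$ has $\|r_{h,z^*}\|\le2\eta$.

*Proof (of claim).* We choose $S_{d-1},\dots,S_0$ in this order. When we choose $S_s$, the labels at depth $s+1$ are already fixed. Draw $S_s$ uniformly from $\mathcal S$, and let $u$ have depth $s$. The expression inside (4) has mean $b_u+\sum_j\phi_{u,j}(z^*_j)$. This mean lies in $[-1,1]$, so clipping cannot increase the distance to it.

The heavy terms are constant. The light terms $Y_j=\mathbf 1[j\in S_s]\,\phi_{u,j}(z^*_j)/\sigma_j$ satisfy the hypotheses of Lemma 1. Hence $\mathbb E\,r_{h,z^*}(u)^t\le2\eta^t$.

By Markov's inequality, each of the conditions
$$|S_s|\le6(\lambda K+1),\qquad\sum_{u\text{ at depth }s}\nu(u)\,r_{h,z^*}(u)^t\le6\eta^t\sum_{u\text{ at depth }s}\nu(u)$$
fails with probability at most $1/3$. We fix a set that meets both. The residuals at depth $d$ vanish, so $\|r_{h,z^*}\|^t\le6Z\eta^t\le(2\eta)^t$. ∎

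For this guess, the point mass at $z^*$ is feasible in the convex problem. Hence $\|r_{h,\mu}\|\le3\eta$, and (5) gives $\|r_{h,z}\|\le5\eta$. Applying (3) to both $z$ and $z^*$ shows that their root values differ by at most $7(d+1)\eta=\varepsilon/2$. □

One sample serves all the nodes of a level, so the factors of $K$ add across levels instead of multiplying. The $L^t$ norm replaces a union bound over nodes, which would cost another factor of $\log n$ in the exponent.

## 5 VERIFYING TRAINED ENSEMBLES

It remains to connect Theorem 2 to training.

**Definition 5.1.** An *$(\varepsilon,\rho)$-cover* of $c$ for $F$ is a list of $F$-pairs such that, for every $F$-pair $(y,y')$, some listed pair $(x,x')$ has
$$|c(x)-c(y)|\le\varepsilon,\qquad|c(x')-c(y')|\le\varepsilon,\qquad|\Delta_c(x,x')-\Delta_c(y,y')|\le\varepsilon\rho.$$

A cover gives a correct answer for every $p$. We evaluate $c$ on the list, return a pair satisfying (2) if there is one, and otherwise say "pass".

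Let $\mathrm{fr}(\pi)$ and $\mathrm{fr}(\pi,j)$ be the fractions of trees with $\pi\in T$ and $(\pi,j)\in T$, respectively. Call $\pi$ *bad* if $\mathrm{fr}(\pi,j)>\frac{2k}n\mathrm{fr}(\pi)$ for some $j$. Put $\beta(c)=\sum_{\pi\text{ bad}}\mathrm{fr}(\pi)$. This number can be computed from the model in polynomial time. Throughout this section, *the time bound* means
$$2^{k\cdot\mathrm{poly}(d/\varepsilon)}(nq)^{O(d^2)}$$
times a polynomial in the input size.

**Lemma 2.** If $\beta(c)\le\varepsilon\rho/4$, then an $(\varepsilon,\rho)$-cover for any admissible $F$ can be computed deterministically within the time bound.

*Proof.* In every tree, replace the subtree at each minimal bad path by a leaf of value 0. The resulting ensemble $c^\circ$ satisfies $0\le c-c^\circ\le\beta(c)$. So it suffices to find an $(\varepsilon/2,\rho)$-cover of $c^\circ$.

Choose one representative value from each of the at most $q$ intervals of each feature. Let $\mathcal Z_j$ contain all pairs of representatives if $j\in F$, and only the equal pairs otherwise.

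The first averaging tree has one node for each path $\pi$ of $c^\circ$. Among the trees containing $\pi$, let $P_\pi(g)$ be the fraction that apply guard $g$ there. The node has a test $g$ on $x$ of weight $P_\pi(g)$, whose children are the two extensions of $\pi$. Its offset is the average, over the same trees, of the leaf value at $\pi$, counting 0 for trees that split there. By induction, its value $U_x(\pi)$ is the average output on $x$ of the subtrees at $\pi$. The root thus has value $c^\circ(x)$. The second averaging tree does the same for $x'$.

The third tree magnifies the difference between the first two. It has a node of offset 0 for each path $\pi$ of length $s<d$ that avoids $F$, with the following tests.

- If $s<d-1$, a guard $g$ outside $F$ gives one test of weight $P_\pi(g)\frac{d-s-1}{d-s}$. Its children are the nodes of the third tree for the two extensions of $\pi$.
- A guard $g$ on $F$ gives two tests, each of weight $\frac{P_\pi(g)}{4\rho(d-s)}$. One applies $g$ to $x$ and continues in a copy of the first tree. The other applies $g$ to $x'$ and continues in a copy of the second tree with all offsets negated.

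By admissibility, the values $P_\pi(g)$ for guards on $F$ sum to at most $2\rho$. So the weights at each node sum to at most 1. By induction, the node for $\pi$ has value
$$\frac{U_x(\pi)-U_{x'}(\pi)}{4\rho(d-s)},$$
and the root has value $\Delta_{c^\circ}(x,x')/(4\rho d)$.

All three trees are $w$-spread for $w_j=\frac{2k}n+\mathbf 1[j\in F]\frac k{\rho n}$, and admissibility gives $K\le3k$. Apply Theorem 2 with accuracy $\varepsilon/(8d)$. □

**Lemma 3.** There is $M_0=(nq)^{O(d)}/\varepsilon^2$ such that a $k$-sampled ensemble of $m\ge M_0$ trees has $\beta(c)\le\varepsilon\rho/8$ with probability at least $1-2^{-n-1}$.

*Proof.* There are at most $\Pi=(2nq)^d$ possible paths of length less than $d$. Put $\xi=\varepsilon/(8n^2\Pi)$. By (1), the variables $\mathbf 1[(\pi,j)\in T_i]-\frac kn\mathbf 1[\pi\in T_i]$ are supermartingale differences in $[-1,1]$. Azuma's inequality shows that
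$$\mathrm{fr}(\pi,j)\le\tfrac kn\mathrm{fr}(\pi)+\xi\quad\text{for all }\pi,j,$$
except with probability $n\Pi e^{-m\xi^2/2}$. This is at most $2^{-n-1}$ for a suitable $M_0$. When these inequalities hold, every bad path has $\mathrm{fr}(\pi)<\xi n/k$. Hence $\beta(c)\le\Pi\xi n=\varepsilon/(8n)\le\varepsilon\rho/8$. □

Far fewer trees suffice for an ensemble to be uniformly close to its conditional mean $\bar c=\frac1m\sum_i\mathbb E[T_i\mid T_{<i}]$. With a large absolute constant $C_1$, put
$$m_0=C_1\,\frac{\min\{1,d\rho\}\;n\log q}{\varepsilon^2\rho^2}.$$

**Lemma 4.** For a $k$-sampled ensemble of $m\ge m_0$ trees, the following holds with probability at least $1-2^{-n-2}$. We have $|c-\bar c|\le\varepsilon/8$ on all inputs, and $|\Delta_c-\Delta_{\bar c}|\le\varepsilon\rho/8$ on all $F$-pairs for all admissible $F$.

*Proof.* Put $\kappa=\min\{1,d\rho\}\ge\rho$. Since $m_0\ge C_1n\log q/\varepsilon^2$, the first bound follows from Azuma's inequality and a union bound over $q^n$ inputs.

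For an $F$-pair, $T_i(x)\ne T_i(x')$ requires the path of $x$ to test a feature in $F$. Summing (1) over the paths consistent with $x$ bounds the conditional probability of this by $\min\{1,dk|F|/n\}\le\kappa$. After conditional centering, the differences $T_i(x)-T_i(x')$ are therefore bounded by 2 and have conditional variance at most $\kappa$.

For $\delta\le\kappa$, the inequality of Freedman (1975) bounds the probability that their average exceeds $\delta$ in absolute value by
$$2\exp\Big(-\frac{m\delta^2}{2\kappa+4\delta/3}\Big)\le2e^{-m\delta^2/(4\kappa)}.$$
Take $\delta=\varepsilon\rho/8$ and a union bound over at most $q^{2n}$ pairs. □

**Theorem 3** (Verification of trained ensembles). Let $c$ be an ensemble of $m$ trees produced by any $k$-sampled procedure on any dataset. Each of the following verifiers runs within the time bound.

1. If $m\ge m_0$, a verifier that reruns $mM_0$ rounds of training gives correct $(\varepsilon,\rho)$-answers to all admissible queries simultaneously. It succeeds with probability at least $1-2^{-n}$ over the training and the reruns.
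2. If $m\ge M_0$, a deterministic verifier that reads only the model either abstains or gives correct $(\varepsilon,\rho)$-answers to all admissible queries. It abstains with probability at most $2^{-n}$ over the training.
3. If $\rho=1$ and $m\le\varepsilon n/(40\cdot4^dk)$, there is a verifier as in part 2 that abstains with probability at most $1/10$.

*Proof.* For part 2, abstain if $\beta(c)>\varepsilon\rho/4$, and otherwise apply Lemma 2. Lemma 3 bounds the probability of abstaining.

For part 1, rerun each round $i$ independently $M_0$ times, always starting from the original trees $T_{<i}$. Let $\tilde c$ be the ensemble of all $mM_0$ new trees. Conditional on $c$, these trees are independent and satisfy (1), and the mean of $\tilde c$ is $\bar c$.

Apply Lemma 4 to both $c$ and $\tilde c$, and Lemma 3 to $\tilde c$. With probability at least $1-2^{-n}$,
$$|c-\tilde c|\le\varepsilon/4,\qquad|\Delta_c-\Delta_{\tilde c}|\le\varepsilon\rho/4,\qquad\beta(\tilde c)\le\varepsilon\rho/8,$$
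where the first two bounds hold on all inputs and all admissible pairs. Lemma 2 now gives an $(\varepsilon/2,\rho)$-cover of $\tilde c$. By the triangle inequality, it is an $(\varepsilon,\rho)$-cover of $c$.

For part 3, call a tree *fresh* if it shares no feature with an earlier tree. By (1), a tree uses a given feature with conditional probability at most $2^dk/n$. It therefore fails to be fresh with probability at most $m4^dk/n\le\varepsilon/40$. Abstain if more than $\varepsilon m/4$ trees are not fresh. By Markov's inequality, this has probability at most $1/10$.

Otherwise, list for each fresh tree the at most $4^d$ pairs of leaves that an $F$-pair can reach. Round their values down to multiples of $\varepsilon/4$. Fresh trees use disjoint features, so their leaf pairs can be combined freely. Dynamic programming finds one $F$-pair for each of the $O(m^2/\varepsilon^2)$ attainable pairs of rounded sums. Two $F$-pairs with the same sums have corresponding outputs within $\varepsilon/2$. The list is thus an $(\varepsilon,1)$-cover. □

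For $\rho=1$, part 1 needs $O(n\log q/\varepsilon^2)$ trees. Measuring the effect of a single feature to within $\varepsilon k/n$ needs $O(dn^2\log q/(k\varepsilon^2))$ trees. Combining the first case with Corollary 1 gives the following.

**Corollary 2.** Fix $d$ and $\varepsilon$, and consider CART forests with at least $C_1n\log q/\varepsilon^2$ trees, given together with their training data. With probability at least $1-2^{-n}$, every query receives a correct $(\varepsilon,1)$-answer in time $2^{O(k)}$ times a polynomial. This is polynomial time for $k=O(\log n)$. Under randomized Gap-ETH, for $d=4$ and sufficiently small $\varepsilon$, the exponent cannot be improved to $o(k)$ for any $k=\omega(\log n)$ satisfying the conditions of Corollary 1.

Finally, Theorem 2 allows arbitrary sets $\mathcal Z_j$. If we omit the third averaging tree and take $\rho=1$, parts 1 and 2 approximate all attainable pairs $(c(x),c(x'))$ under any feature-by-feature constraint. This includes local and global $\ell_\infty$ robustness and monotonicity, up to the same additive tolerance on each output.

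## 6 CONCLUSION

We have shown that per-node feature sampling limits how hard a large bounded-depth forest can be to verify approximately. The exponent is linear in the number of sampled features, and under randomized Gap-ETH this is optimal.

At fixed depth and tolerance, our results leave open the ensemble sizes between order $n/k$ and order $n\log q$. In that range a forest can resemble a sparse random constraint system, and we do not know whether similar bounds hold. Other open directions are the optimal dependence on depth, and the number of trees needed by a verifier that has no access to the training data.
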